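\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Orb}{\overline{\mathcal{O}}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Equivariant Neural ODEs on Tensor Fields\\and Conserved Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine exactly which fields an equivariant manifold neural ordinary differential equation (NODE) can approximate by pushing forward a given prior field. The manifold is closed, and the symmetry group is compact with an orbit space of dimension at least two. First, we show for every tensor type that a target can be approximated in measure if and only if no conserved density has a larger integral on the target than on the prior. These densities involve no derivatives, so curvature, integrability and dynamics impose no constraint. Second, we show that the same condition gives approximation in $L^p$ by the flow of a single time-independent vector field. This holds for every finite $p$ for contravariant tensors, and for $p<1/s$ for tensors with $s$ covariant indices. Finally, we classify the tensor types that admit a smooth universal prior. Without symmetry, every vector field that is not identically zero is a universal prior in every $L^p$ with $p<\infty$, while no smooth vector field is universal in the uniform norm.
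\end{abstract}

\tableofcontents

\section{Introduction}

Much of the data in geometric deep learning consists of fields on a manifold, such as probability densities, wind velocities and diffusion tensors. Neural ordinary differential equations (NODEs)~\cite{Chen} give a coordinate-free way to model them. One learns a vector field $\phi$ on a manifold $M$, solves
\[
\dot u(t)=\phi(u(t),t)\,,
\]
and obtains a diffeomorphism $h:u(0)\mapsto u(1)$. This diffeomorphism carries a fixed field $T$, the \emph{prior}, to a new field $h_*T$, which is fitted to a target $S$. If $\phi$ and $T$ are equivariant under a group $G$, then so is $h_*T$.

For probability densities this is a continuous normalizing flow, and Moser's theorem~\cite{Moser} explains why it works: total mass is the only invariant of a smooth positive density. Andersdotter, Persson and Ohlsson~\cite[\S5]{APO} proposed the same model for vector and tensor fields, with vector fields on the sphere as a leading application. They showed that it preserves equivariance, and left its modelling capabilities for future work.

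There is good reason to expect these capabilities to be poor. A diffeomorphism preserves the zeros and periods of a vector field, the curvature of a metric, and every other differential invariant of a tensor field. We show that in the integral norms used for training, in a range of exponents which we specify, only invariants of order zero survive. They give a complete description of what the model can learn.

\subsection{Summary of results}

After the preliminaries in \S\ref{sec:prelim}, we introduce conserved densities in \S\ref{sec:conserved}, state the main result (Theorem~\ref{thm:main}) and prove its version for convergence in measure. In \S\ref{sec:Lp} we pass to convergence in $L^p$, and then to time-independent vector fields. In \S\ref{sec:universal} we apply the result to universality and show that its hypotheses on the exponent and the dimension are needed.

Our contributions are the following.
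\begin{itemize}
\item We give a necessary and sufficient condition for one equivariant field to be approximable from another by autonomous equivariant NODEs. It covers all priors, all tensor types and any number of channels, and the action may have singular orbits (Theorem~\ref{thm:main}).
\item We show that an equivariant vector field is a universal prior in $L^p$, $p<\infty$, unless it is almost everywhere tangent to the orbits (Theorem~\ref{thm:vector}). Uniform universality fails for every smooth prior (Theorem~\ref{thm:uniform}).
\item We classify the tensor types that have a smooth universal prior. For tensors of type $(r,s)$, one exists exactly when $r>s$ or $(r,s)=(0,1)$ (Theorem~\ref{thm:types} and Corollary~\ref{cor:types}).
\end{itemize}

\subsection{Related work}

\paragraph{Equivariant flows and feature fields}
Equivariant normalizing flows were developed in~\cite{Kohler} for Euclidean space and in~\cite{Katsman} for Riemannian manifolds, where the approximation of invariant densities is also treated. The model studied here is that of~\cite{APO}, and we use none of the results on augmentation in that paper. Steerable NODEs~\cite{Steerable} are a different model, in which features are transported by a separately learned connection.

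\paragraph{Approximation by diffeomorphisms}
Brenier and Gangbo~\cite{BG} approximate maps by diffeomorphisms in $L^p$, a fact used for the universality of NODEs in~\cite{LLS}. This corresponds to scalar fields, on which the derivative of $h$ does not act. The closest result we know is due to Goldstein, Grochulska and Haj{\l}asz~\cite{GGH}. Building on Alberti's theorem~\cite{Alberti}, they prescribe the derivative of a diffeomorphism of a Euclidean domain outside a set of small measure, subject to a volume inequality. This gives approximation in measure from a constant prior. For a general prior one must also decide which part of the prior supplies which part of the target. For convergence in $L^p$ one must also control the field on the exceptional set. These are the two main problems solved below.

\paragraph{Autonomous flows}
Few diffeomorphisms are time-one maps of autonomous flows~\cite{Palis}, and there are obstructions to uniform approximation by such maps~\cite{LLZ}. Theorem~\ref{thm:auto} shows that this costs nothing for the approximation of fields in our setting.

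\paragraph{Methods}
Rearranging small balls and using Rokhlin towers are classical techniques in the approximation theory of transformations~\cite{AP}. Our separation argument follows the pattern of Strassen's theorem~\cite{Strassen}.

\section{Mathematical preliminaries}\label{sec:prelim}

Throughout, $M$ is a closed connected $n$-manifold and $G$ is a compact Lie group, possibly trivial, acting smoothly on $M$. We fix an invariant Riemannian metric, and write $|X|$ for the volume of a set and $J_h>0$ for the Jacobian of a diffeomorphism. All subsets of $M$ are Borel and $G$-invariant.

\subsection{Group actions and equivariant flows}

The principal orbits, of type $G/H$, form an open set $M_0$ of full measure. The quotient $B=M_0/G$ is a connected manifold, and $\pi:M_0\to B$ is a fibre bundle~\cite{Bredon}. Unless stated otherwise we assume that
\[
m=\dim B\ge2\,.
\]
A \emph{product chart} identifies an open part of $M_0$ equivariantly with $Q\times G/H$, where $Q\subset\R^m$ is convex. A \emph{tube} is the preimage of a smooth closed $m$-ball in $B$. A tangent vector is \emph{horizontal} if it is orthogonal to the orbit. We give $B$ the quotient metric, and write $\nu(X)$ for the volume of $\pi(X\cap M_0)$.

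\begin{definition}
The group $\D$ of \emph{equivariant NODEs} consists of the time-one maps of smooth, time-dependent, equivariant vector fields. A NODE is \emph{autonomous} if it equals $\exp\phi$ for a time-independent equivariant $\phi$.
\end{definition}

Each $g\in\D$ induces a diffeomorphism $\bar g$ of $B$. Compactly supported isotopies of $B$ lift horizontally to $\D$, so $\D$ is transitive on $B$.

An equivariant isotopy of embeddings of finitely many tubes, starting at the inclusion, extends to an isotopy in $\D$ supported in any given neighbourhood of its track. To see this, extend its velocity field, cut off, and average over $G$. In particular, in a product chart with $0,b\in Q$, the map
\begin{equation}\label{eq:local}
(x,z)\mapsto\bigl(Ax+b,\ \exp(\eta(x))z\bigr)
\end{equation}
agrees near $x=0$ with an element of $\D$. Here $\det A>0$, and $\eta$ is any linear map from $\R^m$ to the equivariant vector fields on $G/H$.

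\begin{lemma}\label{lem:geometry}
The measure $\nu$ is finite. Moreover, for each compact $K\subset M_0$ there is an $L$ with the following property. For all $b\in\pi(K)$ and $b'\in B$, some $g\in\D$ has $\bar g(b)=b'$, with $d\bar g_b$ an isometry and $|dg|<L$ on $\pi^{-1}(b)$.
\end{lemma}
\begin{proof}
By the slice theorem, $M/G$ is locally bi-Lipschitz to a truncated cone over the orbit space of a sphere of dimension less than $n$. Finiteness follows by compactness and induction on the dimension.

Choose $g$ with $\bar g(b)=b'$. After composing with a map~\eqref{eq:local}, we may assume that $dg$ sends the horizontal spaces along $\pi^{-1}(b)$ isometrically to horizontal spaces. A unit vector tangent to the orbit at $x\in K$ is the value $\xi_M(x)$ of a generator $\xi\in\mathfrak g$ whose norm is bounded in terms of $K$. By equivariance its image is $\xi_M(g(x))$, which is bounded independently of $g$.
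\end{proof}

\begin{lemma}\label{lem:tubes}
Let $D_1,\dots,D_k$ be disjoint tubes, and let $g_a\in\D$ be such that the $g_aD_a$ are disjoint. There is a set $\Gamma$, the preimage of finitely many compact immersed arcs in $B$, with the following property. For every neighbourhood $O$ of $\Gamma\cup\bigcup_a(D_a\cup g_aD_a)$, some $h\in\D$ supported in $O$ equals $g_a$ on $D_a$ for all $a$.
\end{lemma}
\begin{proof}
Choose isotopies $g_{a,t}$ from the identity to $g_a$, and let $\gamma_a(t)$ be the path in $B$ followed by the centre of $\pi(D_a)$. Any small deformation of $\gamma_a$ with fixed endpoints can be realised by composing $g_{a,t}$ with lifted diffeomorphisms of $B$. Since $m\ge2$, we may therefore assume that the $\gamma_a$ are immersions. Let $\Gamma$ be the preimage of their union.

Given $O$, deform the paths again, inside $\pi(O\cap M_0)$, so that $\gamma_a(t)\ne\gamma_{a'}(t)$ for all $t$ and all $a\neq a'$. This is general position, again because $m\ge2$. Let $w_t$ shrink each $D_a$ radially within itself towards its central orbit. On $D_a$, concatenate the three isotopies
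\[
w_t\,,\qquad g_{a,t}\circ w_1\,,\qquad g_a\circ w_{1-t}\,.
\]
If $w_1$ shrinks enough, the images of the different tubes are disjoint at each time and stay in $O$. Now extend this isotopy to $M$.
\end{proof}

\begin{lemma}\label{lem:exhaust}
Let $X,Y\subset M_0$. For each $b\in\pi(X)$ and $b'\in\pi(Y)$, select a map $g\in\D$ with $\bar g(b)=b'$ and an open neighbourhood $O$ of $\pi^{-1}(b)$. Then there are countably many selected pairs $(g_a,O_a)$ and disjoint sets $X_a\subset X\cap O_a$ with disjoint images $g_aX_a\subset Y$ such that, up to a null set, the $X_a$ cover $X$ or the $g_aX_a$ cover $Y$.
\end{lemma}
\begin{proof}
Take a maximal family of disjoint pieces of positive volume with disjoint images. It is countable. If both remainders had positive volume, the pair selected for Lebesgue density points of their projections would give one more piece.
\end{proof}

\subsection{Fields and the induced action}

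Let $\rho$ be a continuous representation of $\GL(n,\R)$ on a finite-dimensional real space $\V\ne0$, and let $E\to M$ be the associated bundle, with a norm induced by the metric. A diffeomorphism $h$ sends $v\in E_x$ to $h\cdot v=\rho(dh_x)v\in E_{h(x)}$, and acts on fields by
\[
(h_*T)(h(x))=h\cdot T(x)\,.
\]
Scalars, densities and vector fields correspond to $\rho(A)=1$, $|\det A|^{-1}$ and $A$. Several channels correspond to a direct sum.

\begin{definition}
The bundle $E$ has \emph{covariant order at most} $s\ge0$ if $|\det A|^s\,\|\rho(A)\|$ is bounded on every bounded set of invertible matrices.
\end{definition}

By Cramer's rule this holds for the bundle $TM^{\otimes r}\otimes T^*M^{\otimes s}$ of tensors of type $(r,s)$. Contravariant tensors have $s=0$. For densities and for differential forms of any degree one may take $s=1$.

From now on $E$ has covariant order at most $s$ and, unless stated otherwise,
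\[
0<p<\infty\,,\qquad ps<1\,.
\]
Let $L^p_G$ be the space of equivariant measurable fields with $\int|T|^p<\infty$, in which convergence means $\int|T_j-T|^p\to0$. The field $h_*T$ depends continuously on $T\in L^p_G$, and on $h$ in the $C^1$ topology. We write $\Orb(T)$ for the closure of $\{h_*T:h\in\D\}$ in $L^p_G$. It is $\D$-invariant, so $T'\in\Orb(T)$ implies $\Orb(T')\subset\Orb(T)$.

If $|dg|\le L$ on $X$, a change of variables gives
\begin{equation}\label{eq:basic}
\int_{gX}|g_*T|^p\le C(L)\int_X|T|^p\,J_g^{\,1-ps}\le C'(L)\int_X|T|^p\,.
\end{equation}
No bound on $dg^{-1}$ is needed here. Thus a Lipschitz map that crushes a region also makes the field on it negligible.

\section{Conserved densities}\label{sec:conserved}

In this section we identify the obstructions to approximation, state the main theorem, and prove the part that concerns convergence in measure.

\subsection{The approximation theorem}

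\begin{definition}
A \emph{conserved density} is a $G$-invariant lower semicontinuous function $F:E\to[0,\infty]$ such that
\[
F(h\cdot v)\,J_h(x)=F(v)\qquad\text{for all }h\in\D,\ v\in E_x\,.
\]
\end{definition}

Such a function satisfies $\int F(h_*T)=\int F(T)$, and it depends only on the values of the field.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $0<p<\infty$ and $ps<1$. For $T,S\in L^p_G$, the following are equivalent:
\begin{itemize}
\item[(i)] $\int_MF(S)\le\int_MF(T)$ for every conserved density $F$;
\item[(ii)] $(h_j)_*T\to S$ in measure for some $h_j\in\D$;
\item[(iii)] $(\exp\phi_j)_*T\to S$ in $L^p$ for some smooth, time-independent, equivariant vector fields $\phi_j$.
\end{itemize}
\end{theorem}

Clearly (iii) implies (ii). The equivalence of (i) and (ii) is Theorem~\ref{thm:measure}, and (ii) implies (iii) by Theorems~\ref{thm:Lp} and~\ref{thm:auto}.

\begin{remark}
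The $\phi_j$ may be taken from any $C^1$-dense class of equivariant vector fields. For example, embed $M$ in Euclidean space, take shallow networks with a smooth non-polynomial activation~\cite[Theorem~4.1]{Pinkus}, project them to $TM$, and average over $G$.
\end{remark}

For trivial $G$, condition (i) is algebraic. Every linear isomorphism between tangent spaces, orientation-preserving if $M$ is orientable, is the derivative of an element of $\D$. In (oriented) orthonormal frames, the conserved densities are therefore the lower semicontinuous functions $f:\V\to[0,\infty]$ with
\begin{equation}\label{eq:algebraic}
f(\rho(A)v)\,|\det A|=f(v)\,.
\end{equation}
Here $A$ ranges over $\GL^+(n,\R)$ if $M$ is orientable, and over $\GL(n,\R)$ otherwise.

\begin{example}\label{ex:first}
Let $G$ be trivial. For scalars, $f$ is infinite on an open set and zero elsewhere, so (i) says that $S$ takes almost all its values in the essential range of $T$. For non-negative densities, (i) says that $\int S\le\int T$. For Riemannian metrics, it says that $S$ has total volume at most that of $T$. Inverse metrics have $s=0$. Hence the round sphere has isometric copies whose inverse metrics converge in $L^p$, for any finite $p$, to the inverse of any prescribed smooth metric of no larger volume.
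\end{example}

\subsection{Approximation in measure}

We regard the prior as a supply of material, which can be cut into pieces and deformed to build the target. Condition (i) guarantees that the supply is sufficient.

\begin{theorem}\label{thm:measure}
Conditions (i) and (ii) are equivalent.
\end{theorem}
\begin{proof}
If (ii) holds, pass to a subsequence converging almost everywhere. Lower semicontinuity and Fatou's lemma give (i). Now assume (i), and fix $\epsilon>0$.

\emph{Step 1: discretising the target.} The volume of $M$ projects to a smooth positive density on $B$. Hence every point of $B$ lies in a product chart, relatively compact in a larger one, in which translations of $x$ preserve volume. Translations identify $E$ over this chart with $Q\times E'$, where $E'$ is the restriction of $E$ to one orbit. The field $S$ becomes a measurable map from $Q$ to the finite-dimensional space of equivariant sections of $E'$.

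Dividing that space into small cells, we find disjoint sets $Y_1,\dots,Y_N$ whose union misses volume less than $\epsilon$, with the following property. Each $Y_i$ lies in such a chart, and on $Y_i$ the field $S$ takes values in an open $G$-invariant set $U_i=Q\times U_i'\subset E$ whose fibres have diameter less than $\epsilon$.

For $v\in E_x$ put
\[
F_i(v)=\sup\{J_g(x):g\in\D,\ g\cdot v\in U_i\}\,,\qquad\sup\emptyset=0\,.
\]
This function is $G$-invariant, and it is lower semicontinuous because $U_i$ is open. By the chain rule it is a conserved density. Taking $g$ to be the identity shows that $F_i(S)\ge1$ on $Y_i$.

\emph{Step 2: allocating the prior.} A \emph{plan} is a finite family of triples $(X_a,g_a,i_a)$, where the $X_a\subset M_0$ are disjoint, $g_a\in\D$, and $g_a\cdot T(x)\in U_{i_a}$ for $x\in X_a$. Its \emph{yield} is the vector $z\in\R^N$ with
\[
z_i=\sum_{a:\,i_a=i}|g_aX_a|\,.
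\]
Let $\mathcal Z$ be the set of vectors bounded above, coordinatewise, by a yield.

The set $\mathcal Z$ is convex. Indeed, take two plans and $t\in[0,1]$. The measures $P\mapsto|g_a(X_a\cap\pi^{-1}P)|$ on $B$, for the triples of both plans, are finite and non-atomic. By Lyapunov's convexity theorem, some $P$ carries the fraction $t$ of each of them. Use the first plan over $P$ and the second over its complement.

We claim that $y=(|Y_1|,\dots,|Y_N|)$ lies in the closure of $\mathcal Z$. Otherwise some $c\in\R^N$ satisfies $c\cdot y>\sup_{\mathcal Z}c\cdot z$, and necessarily all $c_i\ge0$. The function $F=\max_ic_iF_i$, with $0\cdot\infty=0$, is a conserved density, and $\int F(S)\ge c\cdot y$.

The supremum defining $F_i$ may be taken over a countable $C^1$-dense subset of $\D$. Hence $F(T)=\sup_af_a$ for a sequence of functions
\[
f_a(x)=c_{i_a}J_{g_a}(x)\,\mathbf 1\bigl[g_a\cdot T(x)\in U_{i_a}\bigr]\,.
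\]
For fixed $k$, assign each point at which $\max_{a\le k}f_a>0$ to the first index attaining the maximum. This defines a plan with $c\cdot z=\int\max_{a\le k}f_a$. Monotone convergence now gives
\[
\int F(T)\le\sup_{\mathcal Z}c\cdot z<c\cdot y\le\int F(S)\,,
\]
contrary to (i). So there is a plan with $z_i>|Y_i|-\epsilon/N$ for all $i$.

\emph{Step 3: packing.} Treat the indices $a$ in turn. Apply Lemma~\ref{lem:exhaust}, with translations of the chart of $Y_{i_a}$, to $g_aX_a$ and the part of $Y_{i_a}$ that is still uncovered. Translations preserve both volume and $U_{i_a}$. At the end, less than $\epsilon/N$ of each $Y_i$ is uncovered. Keeping finitely many pieces, we obtain a new plan whose images $g_aX_a\subset Y_{i_a}$ are disjoint and miss volume less than $3\epsilon$ in $M$.

\emph{Step 4: gluing.} With an arbitrarily small loss of volume we may take the $X_a$ compact. They then have disjoint open neighbourhoods in $M_0$ with disjoint images. By Vitali's covering theorem, finitely many disjoint tubes fill these neighbourhoods up to arbitrarily small volume. Lemma~\ref{lem:tubes} gives $h\in\D$ that equals the appropriate $g_a$ on each tube. Outside a set of volume $4\epsilon$, the values of $h_*T$ and $S$ lie in a common $U_i$, and so $|h_*T-S|<\epsilon$.
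\end{proof}

\section{Approximation in \texorpdfstring{$L^p$}{Lp}}\label{sec:Lp}

The construction above gives no bound on $h_*T$ over the exceptional set. We now move that part of the field next to a hypersurface and crush it. The same tools then let us remove the dependence on time.

\subsection{Cutting along walls}

A \emph{wall} $\Sigma$ is a finite union of boundaries of tubes. These may intersect in any way. We write $N_\delta$ for the $\delta$-neighbourhood of $\Sigma$.

\begin{lemma}\label{lem:erase}
For each wall there is a constant $C$ such that, for all sufficiently small $\delta$ and all $T,S\in L^p_G$, some $c\in\D$ supported in $N_{C\delta}$ satisfies
\[
\int_M|c_*T-S|^p\le\delta+C\int_{M\setminus N_\delta}|T-S|^p+C\int_{N_{C\delta}}|S|^p\,.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_1,\dots,\Sigma_k$ be the boundaries forming the wall. Put $\delta_j=3^{j-1}\delta$ and let $0<\kappa<1$. Choose an odd diffeomorphism $\psi_j$ of $\R$ which is the identity outside $[-2\delta_j,2\delta_j]$, has derivative $\kappa$ on $[-\delta_j,\delta_j]$, and satisfies $0<\psi_j'\le3$. Let $c_j\in\D$ apply $\psi_j$ to the signed distance in the normal collar of $\Sigma_j$. Put $c=c_k\circ\dots\circ c_1$.

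The map $c$ is supported in $N_{3^k\delta}$, and $|dc|$ is bounded independently of $\delta$ and $\kappa$. The maps preceding $c_j$ move points by at most $2(\delta_1+\dots+\delta_{j-1})=\delta_j-\delta$. So a point within $\delta$ of $\Sigma_j$ is still within $\delta_j$ of it when $c_j$ is applied. It follows that $J_c\le C\kappa$ on $N_\delta$.

Write $c_*T-S=c_*(T-S)+(c_*S-S)$. By~\eqref{eq:basic},
\begin{align*}
\int_M|c_*(T-S)|^p&\le C\int_{M\setminus N_\delta}|T-S|^p+C\kappa^{1-ps}\int_{N_\delta}|T-S|^p\,,\\
\int_M|c_*S-S|^p&\le C\int_{N_{3^k\delta}}|S|^p\,.
\end{align*}
Since $ps<1$, it remains to take $\kappa$ small.
\end{proof}

Let $g\in\D$ and $X\cap gX=\emptyset$. The associated \emph{swap} $\sigma$ is the involution equal to $g$ on $X$, to $g^{-1}$ on $gX$, and to the identity elsewhere. It is discontinuous, but acts on fields piece by piece.

\begin{lemma}\label{lem:swap}
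For every swap and every $T\in L^p_G$ we have $\sigma_*T\in\Orb(T)$. If $X$ is a finite disjoint union of tubes, there are a wall $\Sigma$ and maps $\sigma_j\in\D$ such that $(\sigma_j)_*T\to\sigma_*T$ in $L^p$ and $\sigma_j^{-1}=\sigma$ outside $N_{1/j}$.
\end{lemma}
\begin{proof}
First let $X$ be a finite disjoint union of tubes. Apply Lemma~\ref{lem:tubes} with $g$ on the tubes of $X$ and $g^{-1}$ on those of $gX$. A short piece of an immersed arc is a straight segment in some chart, and so lies on the boundary of a smooth ball. Hence some wall $\Sigma$ contains $\Gamma\cup\partial X\cup\partial(gX)$.

For every $\delta$, the lemma gives $h\in\D$ with $h^{-1}=\sigma$ outside $N_\delta$. In particular $h_*T=\sigma_*T$ there. Apply Lemma~\ref{lem:erase} to $h_*T$ and $\sigma_*T$. The resulting map $c\circ h$ has inverse $\sigma$ outside $N_{C\delta}$, and
\[
\int_M|(c\circ h)_*T-\sigma_*T|^p\le\delta+C\int_{N_{C\delta}}|\sigma_*T|^p\,.
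\]
The wall, and hence $C$, does not depend on $\delta$. Letting $\delta\to0$ proves both claims in this case.

For fixed $g$, the field $\sigma_*T$ depends continuously on $X$, where the distance between sets is the volume of their symmetric difference. We may thus assume that $X\subset M_0$ is compact. It then has arbitrarily small neighbourhoods $O$ with $O\cap gO=\emptyset$, and finite disjoint unions of tubes in these neighbourhoods approximate $X$.
\end{proof}

\subsection{From measure to norm}

\begin{theorem}\label{thm:Lp}
If $T,S\in L^p_G$ satisfy (ii), then $S\in\Orb(T)$.
\end{theorem}
\begin{proof}
Fix the boundary $\Sigma$ of one tube, a compact neighbourhood $K\subset M_0$ of $\Sigma$, and the corresponding $L$ from Lemma~\ref{lem:geometry}. Let $\delta$ be so small that $N_\delta\subset K$. The measure $\nu$ is finite and absolutely continuous with respect to volume. So by (ii) there is a field $T_1=h_*T$ for which the set $Z=\{|T_1-S|>\delta\}\cap M_0$ satisfies
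\[
|Z|<\delta\,,\qquad\nu(Z)<\tfrac13\nu(N_\delta)\,.
\]

Apply Lemma~\ref{lem:exhaust} to $N_\delta\setminus Z$ and $Z\setminus N_\delta$. Use the maps of Lemma~\ref{lem:geometry}, on neighbourhoods where $|dg|\le L$ and $\bar g$ has Jacobian at least $1/2$. The pieces $X_a$ cannot cover $N_\delta\setminus Z$, since their images would then have $\nu$-measure greater than $\nu(Z)$. Hence the $g_aX_a$ cover $Z\setminus N_\delta$ up to a null set.

Keep finitely many pieces, so that $|T_1-S|^p$ has integral less than $\delta$ over the uncovered part of $Z\setminus N_\delta$. Performing the corresponding swaps gives a field $T_2\in\Orb(T)$, by Lemma~\ref{lem:swap}. Since $X_a$ is disjoint from $Z$, estimate~\eqref{eq:basic} gives
\[
\int_{g_aX_a}|T_2|^p\le C\int_{X_a}(|S|+\delta)^p\,.
\]
Outside $N_\delta\cup Z$ we have $|T_2-S|\le\delta$. Therefore
\[
\int_{M\setminus N_\delta}|T_2-S|^p\le C\Bigl(\delta+\delta^p+\int_{N_\delta\cup Z}|S|^p\Bigr)\,,
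\]
with $C$ independent of $\delta$. The right-hand side tends to zero with $\delta$. Lemma~\ref{lem:erase}, applied to $T_2$ and $S$, completes the proof.
\end{proof}

\subsection{Autonomous NODEs}

A diffeomorphism that is a linear expansion near a fixed orbit is the time-one map of a flow on the whole region repelled from that orbit. We will modify a given NODE so that such regions fill almost all of $M$.

We use the non-singular Rokhlin lemma~\cite{CF}. It states that if an invertible non-singular transformation $\tau$ of a standard finite measure space has almost no periodic points, then for every $N$ there are sets $X$ such that $X,\tau X,\dots,\tau^NX$ are disjoint and miss arbitrarily little measure.

\begin{lemma}\label{lem:aperiodic}
The maps $h\in\D$ for which the periodic points of $\bar h$ form a null set are $C^\infty$-dense in $\D$.
\end{lemma}
\begin{proof}
The group $\D$ is open in the group of all equivariant diffeomorphisms, and so is a Baire space. The set $P_k(h)=\{x:h^k(x)\in Gx\}$ is closed, and its volume within any closed set is upper semicontinuous in $h$. It suffices to show that the open set $\{h:|P_k(h)|<\epsilon\}$ is dense for all $k$ and $\epsilon$.

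By induction on $k$ and Baire's theorem, we may start from an $h$ with $|P_j(h)|=0$ for $j<k$. Choose a compact set $P\subset B$ of points of exact period $k$ with $|P_k(h)\setminus\pi^{-1}P|<\epsilon$. There are finitely many equivariant vector fields $\xi_i$ such that, for $h_t=\exp(\sum t_i\xi_i)\circ h$, the map $t\mapsto\bar h_t^k(b)$ is a submersion at $t=0$ for every $b\in P$. For a single $b$, use lifts of fields supported near $b$ and away from the rest of its periodic orbit; then use compactness.

The map remains a submersion for small $t$ and for $b$ in an open neighbourhood $O$ of $P$. By Fubini's theorem, $P_k(h_t)\cap\pi^{-1}O$ is null for almost every small $t$. By semicontinuity, $|P_k(h_t)\setminus\pi^{-1}O|<\epsilon$ for all small $t$.
\end{proof}

\begin{theorem}\label{thm:auto}
For $h\in\D$ and $T\in L^p_G$, the field $S=h_*T$ is an $L^p$ limit of fields $(\exp\phi)_*T$ with $\phi$ smooth, equivariant and time-independent.
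\end{theorem}
\begin{proof}
By Lemma~\ref{lem:aperiodic} we may assume that $\bar h$ has almost no periodic points. Fix $0<\theta<1/4$. A large integer $N$ will be chosen in terms of $\theta$, $h$ and $S$.

\emph{Step 1: a tower with a small base.} Take a Rokhlin tower $X,\dots,h^NX$ whose complement is so small that its images under $h^0,\dots,h^N$ all have volume less than $\theta$. Replacing $X$ by the smallest level, we obtain a tower that misses volume less than $\theta$ and has $|X|\le|M|/N$.

Pass to a compact subset of $X$, choose a small neighbourhood whose iterates up to order $N$ are still disjoint, and apply Vitali's theorem. This gives a finite disjoint union $D$ of tubes $D_a$ such that:
\begin{itemize}
\item the sets $D,\dots,h^ND$ are disjoint and miss volume less than $2\theta$, and $|D|\le2|M|/N$;
\item each $D_a$ is $\{|x|\le r_a\}\times G/H$ in a product chart in which the metric is within a factor two of the product of the Euclidean metric and an invariant one;
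\item each $J_{h^i}$, $i\le N$, varies by at most a factor two on each $D_a$.
\end{itemize}
For the second property, use charts given by normal slices, and small radii. Write $tD$ for the union of the tubes with radii $tr_a$, and put
\[
R=(1-\theta)D\setminus\theta D\,,\qquad Y=R\cup hR\cup\dots\cup h^NR\,.
\]
Then $|M\setminus Y|<C_0\theta$, where $C_0$ depends only on $n$ and $|M|$.

\emph{Step 2: inserting sources.} Let $\sigma$ be the swap of $\theta D$ and $h(\theta D)$ by $h$. Let $\Sigma$ and $\sigma_j$ be given by Lemma~\ref{lem:swap} for the field $S$. In each $\frac\theta2D_a$ choose an orbit $\{x=q_a\}$ disjoint from $\Sigma$.

Choose $w\in\D$, supported in $D$ and acting only on the coordinate $x$, such that
\[
w^{-1}(x)=q_a+\tfrac\theta4(x-q_a)\qquad\text{on }(1-\theta)D_a\,.
\]
This maps $(1-\theta)D_a$ into $\theta D_a$. By rescaling a construction on the unit ball, we can bound $|dw|$ in terms of $\theta$ alone.

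Put $\Phi=w\circ\sigma\circ h$. The field $\Phi_*T=w_*\sigma_*S$ equals $S$ outside $D\cup hD$, and~\eqref{eq:basic} gives
\[
\int_M|\Phi_*T-S|^p\le C(\theta,h)\int_{D\cup hD}|S|^p<\theta
\]
if $N$ is large enough.

The map $\Phi^{-1}=h^{-1}\circ\sigma\circ w^{-1}$ equals $h^{-1}$ outside $D\cup h(\theta D)$, and equals $w^{-1}$ on $(1-\theta)D$. So the backward $\Phi$-orbit of any point of $Y$ descends the tower to $R$, and then converges to one of the sources $\{x=q_a\}$. Almost every such orbit avoids the closed null set $w(\Sigma)$. It then stays at positive distance from this set, because the sources do not meet it.

The maps $f_j=w\circ\sigma_j\circ h$ belong to $\D$, and $f_j^{-1}=\Phi^{-1}$ outside $w(N_{1/j})$. Hence, for large $j$, the map $f=f_j$ has three properties:
\begin{itemize}
\item $\int|f_*T-S|^p<\theta$;
\item near each source, $f$ is the dilation of $x$ about $q_a$ with ratio $4/\theta$;
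\item the open set $\Omega$ of points whose backward orbits converge to a source satisfies $|M\setminus\Omega|<C_0\theta$.
\end{itemize}

\emph{Step 3: the vector field.} Let $K_0$ be a union of small round tubes about the sources. On $K_0$ put $\phi=\log(4/\theta)\,(x-q_a)\cdot\partial_x$. The sets $f^l(K_0)$ increase to $\Omega$, and the fields $(f^l)_*\phi$ on them are compatible. They define a smooth, complete, equivariant vector field $\phi$ on $\Omega$ with time-one map $f$.

Choose $K=f^l(K_0)$ with $|M\setminus K|<C_0\theta$. The field $\phi$ points strictly outwards along $\partial K$. Away from the sources, use the coordinates $(u,y)\mapsto\exp(u\phi)y$ on $\Omega$, where $u\in\R$ and $y\in\partial K$. Let $\chi$ be smooth and non-increasing, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. For $0<\kappa<1$, the field $\phi_\kappa=\chi(u/\kappa)\phi$, extended by zero, is smooth and equivariant on $M$.

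Put $g=\exp\phi_\kappa$. Then $g_*T=f_*T$ on $K$, and $g_*T=T$ outside $K$ and the layer $\{0<u<\kappa\}$. This layer is the image under $g$ of $X_\kappa=\{-1<u<\kappa\}$. On $X_\kappa$ we have $g(u,y)=(\psi(u),y)$ with $0<\psi'\le1$, because $\chi'\le0$. So $|dg|$ is bounded there independently of $\kappa$, while $\int_{X_\kappa}J_g=O(\kappa)$. By~\eqref{eq:basic} and dominated convergence, the integral of $|g_*T|^p$ over the layer tends to zero. Consequently,
\[
\limsup_{\kappa\to0}\int_M|g_*T-S|^p\le\theta+\int_{M\setminus K}|T-S|^p\,,
\]
and the right-hand side tends to zero with $\theta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Universal priors}\label{sec:universal}

We call $T\in L^p_G$ \emph{universal} if the fields $(\exp\phi)_*T$, with $\phi$ equivariant and time-independent, are dense in $L^p_G$. Theorem~\ref{thm:main} reduces this property to a computation of conserved densities.

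\subsection{Equivariant vector fields}

\begin{theorem}\label{thm:vector}
Let $1\le k<m$ and $0<p<\infty$. A tuple $(V_1,\dots,V_k)$ of equivariant $L^p$ vector fields is universal if and only if $d\pi(V_1),\dots,d\pi(V_k)$ are linearly independent on a set of positive volume. In particular, a single equivariant vector field is universal unless it is almost everywhere tangent to the orbits.
\end{theorem}
\begin{proof}
Linear dependence almost everywhere passes to push-forwards and to their limits. Horizontal lifts give targets whose projections are independent on an open set, so the condition is necessary.

Let $\mathcal E$ be the set of tuples over $M_0$ that are fixed by the isotropy group and have independent projections. In a product chart such a tuple has the form $(\xi_i,\zeta_i)_{i\le k}$, where the $\xi_i\in\R^m$ are independent and the $\zeta_i$ are values of equivariant vector fields on $G/H$. The map~\eqref{eq:local} with $b=0$ sends it to $(A\xi_i,\zeta_i+\eta(\xi_i))_{i\le k}$, with Jacobian $\det A$.

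Since $k<m$, we can prescribe the independent vectors $A\xi_i$, the fields $\eta(\xi_i)$ and the number $\det A>0$ separately. Recall that $\D$ is transitive on $B$. It follows that every conserved density satisfies $F(v)=\lambda F(v')$ for all $v,v'\in\mathcal E$ and all $\lambda>0$. Thus $F$ is identically $\infty$ or identically $0$ on $\mathcal E$.

In the first case the integral of $F$ on the prior is infinite. In the second, lower semicontinuity gives $F=0$ on the closure of $\mathcal E$, which contains every value of an equivariant tuple over $M_0$. In both cases (i) holds for every target.
\end{proof}

\begin{example}
Let $G$ be trivial and let $V$ generate a rotation of $S^2$. Every square-integrable vector field on the sphere is an $L^2$ limit of fields $(\exp\phi)_*V$. This is so although each of these fields has exactly two zeros, and all its other orbits are periodic with the same period.
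\end{example}

\subsection{Tensor fields}

In the rest of this section $G$ is trivial, so $m=n$. We say that $E$ has \emph{degree} $d$ if $\rho(tI)=t^d$ for $t>0$. Tensors of type $(r,s)$ have degree $r-s$.

\begin{theorem}\label{thm:types}
A bundle of degree $d$ has a smooth universal prior if and only if $d>0$ or every $\SL(n,\R)$-invariant polynomial on $\V$ is constant.
\end{theorem}
\begin{proof}
Let $(v_j)$ be dense in $\V$. In the domain of an (oriented) orthonormal frame, take bump functions $\chi_j$ with disjoint supports, equal to one on balls $D_j$. The field $T=\sum_j\epsilon_j\chi_jv_j$ is smooth if the $\epsilon_j>0$ are small enough. For sufficiency we show that $\int f(T)=\infty$ for each $f\not\equiv0$ satisfying~\eqref{eq:algebraic}. By lower semicontinuity, $f>c>0$ on some non-empty open set.

If $d>0$, then~\eqref{eq:algebraic} gives $f(\epsilon v)=\epsilon^{-n/d}f(v)$. Choose the $\epsilon_j$ so that also $\epsilon_j^{-n/d}|D_j|\ge1$. Then $\int f(T)\ge\sum_jf(v_j)=\infty$.

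Suppose instead that all invariant polynomials are constant. The group $\SL(n,\mathbb C)$ is connected and has no non-trivial characters, so all its rational invariants on $\V\otimes\mathbb C$ are constant too. By Rosenlicht's theorem it has a Zariski-open orbit~\cite{PV}. Hence the vectors $v\in\V$ with $\mathfrak{sl}(n,\R)v=\V$ form a dense open cone, whose components are $\SL(n,\R)$-orbits. Each component is a cone on which $f$ is constant, and~\eqref{eq:algebraic} with $A=tI$ shows that this constant is $0$ or $\infty$. It is $\infty$ on at least one component, which contains some $\epsilon_jv_j$. Again $\int f(T)=\infty$.

Conversely, let $d\le0$, and let $P$ be a non-constant homogeneous invariant polynomial. After multiplying $P$ by its transform under a reflection, we have
\[
P(\rho(A)v)=|\det A|^{kd/n}P(v)\,,\qquad k=\deg P\,,
\]
for all invertible $A$. Let $T$ be any smooth prior. If $d<0$, take $f=|P|^{-n/(kd)}$. If $d=0$, let $f$ be infinite where $|P|>\max_M|P(T)|$ and zero elsewhere. In both cases $f$ is a conserved density with $\int f(T)<\infty$. A large multiple of any smooth field $S$ with $P(S)\not\equiv0$ then violates (i).
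\end{proof}

\begin{corollary}\label{cor:types}
For $ps<1$, the bundle of tensors of type $(r,s)$ has a smooth universal prior if and only if $r>s$ or $(r,s)=(0,1)$. Contravariant tensors of a given rank $r\ge1$, with any number of channels, have a smooth prior that is universal in every $L^p$ with $p<\infty$.
\end{corollary}
\begin{proof}
Covectors have no non-constant invariant polynomials, and scalars do. If $r+s\ge2$, then $\dim\V>\dim\SL(n,\R)$. So there is no open orbit, and by the preceding proof a non-constant invariant exists. The last claim is the case $d=r$, $s=0$.
\end{proof}

In particular, a tensor field of any positive rank can be learned in $L^2$ from a fixed smooth prior, once its indices have been raised with a fixed metric.

\subsection{Limits of universality}

The assumption $m\ge2$ cannot be dropped from Theorem~\ref{thm:main}. On the circle, the scalars $T=\cos\vartheta$ and $S=\cos2\vartheta$ have the same range, so (i) holds. But (ii) fails, since total variation is invariant and is lower semicontinuous under convergence in measure.

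The bound on the exponent is sharp for every $(r,s)$ with $s\ge1$, when enough channels are allowed.

\begin{theorem}
Let $r\ge0$ and $s\ge1$ be integers. There are a smooth tuple $T$ and a bounded tuple $S$ of tensor fields of type $(r,s)$ which satisfy (i), such that $S$ is not an $L^p$ limit of push-forwards of $T$ for any $p\ge1/s$.
\end{theorem}
\begin{proof}
Choose fields $T_i$ spanning every fibre, and an embedding $u:M\to\R^l$. Let $T$ consist of the $T_i$ and the products $u_aT_i$. Let $S=\sigma_*T$, where $\sigma$ swaps two disjoint balls. Then (i) holds with equality.

Suppose that $(h_j)_*T\to S$ in $L^{1/s}$, and put $f_j=h_j^{-1}$. Comparing the two kinds of channel shows that $u\circ f_j\to u\circ\sigma$ in measure, and hence in $L^1$. Since the $T_i$ span, the functions
\[
e_j=|df_j|\,|(df_j)^{-1}|^{r/s}\le C\,|(h_j)_*T|^{1/s}
\]
are uniformly integrable. Also $J_{f_j}\ge|df_j|\,|(df_j)^{-1}|^{1-n}$. With $\alpha=(n-1)/(n-1+r/s)$, these give $|df_j|\le e_j^{\alpha}J_{f_j}^{1-\alpha}$. By H\"older's inequality,
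\[
\int_X|df_j|\le\Bigl(\int_Xe_j\Bigr)^{\alpha}|M|^{1-\alpha}
\]
for every $X$. The gradients of $u\circ f_j$ are therefore uniformly integrable, and the Dunford--Pettis theorem gives $u\circ\sigma\in W^{1,1}$. This is false, since $u\circ\sigma$ jumps across a sphere.
\end{proof}

For vector fields the only excluded exponent is $p=\infty$, and there universality fails for every smooth prior.

\begin{theorem}\label{thm:uniform}
For any smooth vector field $V$ on $M$, the push-forwards of $V$ are nowhere dense among continuous vector fields in the uniform norm.
\end{theorem}
\begin{proof}
We use two facts. First, the periods of the non-constant periodic orbits of a Lipschitz vector field have a positive lower bound~\cite{Yorke}. Let $\tau_0$ be such a bound for $V$, and hence for all its push-forwards. Second, if a smooth field has a hyperbolic attracting periodic orbit of period $\tau$, then every smooth field uniformly close to it has a non-constant periodic orbit of period less than $2\tau$. This follows from Gr\"onwall's inequality and Brouwer's theorem, applied to the return map of a transverse disc.

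Suppose that the push-forwards are dense in a non-empty open set $\mathcal U$. If some field in $\mathcal U$ has a zero, then some smooth field in $\mathcal U$ vanishes on a coordinate ball. Let $W_0$ be a compactly supported field on $\R^n$ with a hyperbolic attracting periodic orbit of period less than $\tau_0/2$. Insert $\epsilon W_0(x/\epsilon)$, which has the same periods, in that ball. For small $\epsilon$ the result lies in $\mathcal U$, contradicting the two facts.So no field in $\mathcal U$ has a zero. By the closing lemma~\cite{Pugh}, some smooth field in $\mathcal U$ has a periodic orbit. In normal coordinates $y$ along this orbit, add $-\Lambda\chi(|y|/\epsilon)\,y\cdot\partial_y$, where $\chi$ is a cut-off equal to one near zero. For large $\Lambda$, and then small $\epsilon$, the orbit becomes hyperbolic and attracting while the field stays in $\mathcal U$. Hence $V$ has a periodic orbit, of period $\tau$ say.

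Every smooth $W\in\mathcal U$ is a uniform limit of push-forwards of $V$, whose flows then converge uniformly to that of $W$ on bounded time intervals. Thus $\exp(\tau W)$ has a fixed point. By the Kupka--Smale theorem~\cite{PdM}, we can choose $W\in\mathcal U$ with only countably many periodic orbits. But $cW\in\mathcal U$ for all $c$ near one, so each such $c\tau$ is an integer multiple of a period of $W$. This is a contradiction.
\end{proof}

\section{Conclusion}

We have characterised the fields that equivariant NODEs can approximate through their induced action, both in measure and in $L^p$ for $ps<1$. Conserved densities play the role for general tensors that total mass plays in Moser's theorem, and neither augmentation nor time dependence is needed. For the vector field model proposed in~\cite{APO}, the outcome is mean-square universality from any prior that is not almost everywhere tangent to the orbits.

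The results are qualitative. The approximating flows have large derivatives near thin walls, and we give no bound on the size of a network that realises them. Convergence of vector fields in $L^p$ also need not imply convergence of their trajectories, as the rotation of the sphere shows. Two cases remain open: one-dimensional orbit spaces, where the order of the orbits is preserved, and the range $ps\ge1$, where cutting along a wall is no longer free and derivatives of the prior can matter.

\end{document}
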